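\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\bE{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\cW{\mathcal{W}}
\def\cH{\mathcal{H}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\Tr{\mathrm{Tr}}
\def\div{\mathrm{div}}
\def\eps{\epsilon}

\title{Exact Thresholds and Gains in Entropy Bounds for Linear and Asymptotically Homogeneous Systems with Uncertain Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state-dependent drift in the noise of a stochastic system changes its invariant measure. We study bounds on the relative entropy of this change in terms of a nominal quadratic-exponential moment of the drift. Known bounds require the parameter of the moment to exceed a constant supplied by a logarithmic Sobolev inequality or by hyperboundedness. We find the exact threshold for systems with additive noise, a controllable linear part and a Lipschitz nonlinearity acting through the noise channel. The nominal drift and the negative logarithm of the nominal invariant density are assumed to be asymptotically homogeneous, with a stable and a positive definite limit, respectively. Ellipticity and logarithmic concavity are not needed. The threshold is the robust stability margin of a deterministic control system. Below it, the worst-case entropy is infinite at every positive level of the logarithmic moment. Above it, the worst-case entropy is finite, and its asymptotic slope is the value of a deterministic long-run control problem. For stable controllable linear systems, we also show that the best constant in the bound of the entropy by the noise relative entropy rate is a squared $\cH_\infty$-norm. This gives an explicit dimension-free bound. For a weakly damped oscillator, the exact threshold, the $\cH_\infty$ threshold and the logarithmic Sobolev threshold are all different.
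\end{abstract}

\section{Introduction}

Suppose a stochastic differential equation (SDE), driven by a standard Wiener process, has an invariant probability density function (PDF) $p_*$. Unmodelled feedback may add a drift $h(X_t)$ to the noise, so that $p_*$ is replaced with another invariant PDF $p$. Since $p$ is unknown, a usable bound on the relative entropy $\bD(p\|p_*)$ has to measure $h$ by the nominal expectation $\bE_*$, rather than by the expectation $\bE$ over $p$. A natural quantity of this kind is the cumulant-generating function (CGF)
\begin{equation}
\label{Psi}
 \Psi(\theta):=\ln\bE_*\re^{\theta|h|^2},\qquad\theta>0.
\end{equation}
Vladimirov \cite[Section~6]{V} considered systems whose diffusion matrix is bounded below by $\lambda I_n$ and for which $-(\ln p_*)''\succcurlyeq\mu I_n$, with $\lambda,\mu>0$. Under smoothness and integrability conditions, he proved that
\begin{equation}
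\label{old}
 \bD(p\|p_*)\le 2K\,\bE|h|^2,
 \qquad
 \bD(p\|p_*)\le\inf_{\theta>2K}\frac{2K}{\theta-2K}\Psi(\theta),
 \qquad K:=\frac1{\lambda\mu}.
\end{equation}
(In \cite{V}, the infimum is expressed through its stationarity equation.) The second inequality follows from the first one and the variational formula for relative entropy. It involves a threshold $2K$ for $\theta$ and a coefficient $2K/(\theta-2K)$. Neither reflects the nonreversible part of the nominal drift, and the bound is void for degenerate noise.

The Dirichlet form estimate behind (\ref{old}) goes back to Bogachev and R\"ockner \cite{BR}. Bounded and exponentially integrable perturbations of the Ornstein-Uhlenbeck drift were studied by Shigekawa \cite{Sh} and Hino \cite{Hi}, and further integrability properties of the perturbed density are obtained in \cite{BKS}. Wang gave bounds in terms of $\Psi(\theta)$ for reversible nominal dynamics with a defective logarithmic Sobolev inequality \cite[Theorem~2.3]{W1}, and noted that his threshold is sharp for the reversible Ornstein-Uhlenbeck process. In \cite{W2}, he obtained entropy bounds for degenerate systems with a hyperbounded nominal semigroup. More recently, Li and Lu \cite{LL} bounded the entropy of controlled underdamped Langevin dynamics with a convex potential by the control energy, with constants of the kinetic order of magnitude. For nonreversible dynamics, these results give sufficient conditions and admissible constants. Our aim is to find the exact ones.

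We first treat a class of nonlinear systems with additive, possibly degenerate, noise. The drift and the function $-\ln p_*$ are assumed to have homogeneous limits $f_\infty$ and $H_\infty$ at infinity, with $f_\infty$ stable and $H_\infty$ positive definite; the full conditions are (A1)--(A3) below. With $B$ the dispersion matrix, the answer is given by the deterministic system
\begin{equation}
\label{det}
 \dot y=f_\infty(y)+Bu,\qquad \theta|u|^2\le H_\infty(y)+s.
\end{equation}
Let $\theta_c$ be the infimum of those $\theta$ for which (\ref{det}) with $s=0$ is exponentially stable. Let $\kappa(\theta)$ be the largest long-run average of $H_\infty(y)$ for $s=1$. Theorems~\ref{th:up} and~\ref{th:low} show that
\begin{equation}
\label{main}
 \sup\{\bD(p\|p_*):\ \Psi(\theta)\le s\}=
 \begin{cases}
 +\infty\ \text{ for every }s>0, & \theta<\theta_c,\\
 (\kappa(\theta)+o(1))s\ \text{ as }s\to+\infty, & \theta>\theta_c.
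 \end{cases}
\end{equation}
If such a system also satisfies the ellipticity and concavity conditions of \cite{V}, then $\theta_c\le2K$ and $\kappa(\theta)\le2K/(\theta-2K)$ for $\theta>2K$.

For a stable controllable linear system with transfer function $F$ and invariant covariance matrix $P_*$, we also obtain a nonasymptotic result (Theorem~\ref{th:lin}). Both inequalities in (\ref{old}) hold, for arbitrary nonlinear $h$, with $K$ replaced by
$K_*:=\frac14\|P_*^{-1/2}F\|_\infty^2\le K$,
and $K_*$ is the best constant in the first of them. It can happen that $\theta_c<2K_*$. Hence, (\ref{main}) cannot be reached by improving the constant in the first inequality in (\ref{old}), even if an additive defect is allowed. We use instead the fact that the moment constraint $\Psi(\theta)\le s$ forces the pointwise constraint $\theta|h|^2\le s-\ln p_*$, up to an error which is small in the mean over $p$.

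Our class is wider than that of \cite{V} in admitting degenerate noise, measurable $h$ and multimodal $p_*$. It is narrower in requiring constant dispersion and asymptotic homogeneity. We do not decide the case $\theta=\theta_c$.

Several tools are borrowed. The passage to a deterministic system at large amplitudes is in the spirit of Freidlin-Wentzell theory \cite{FW}, and margins such as $\theta_c$ are known in robust control as stability radii \cite{HP}. We use Filippov's comparison of trajectories \cite{Fi} and the occupation measure method of ergodic control \cite{St}. The upper bound for linear systems rests on the Gaussian Brascamp-Lieb inequality in the form given by Chen, Dafnis and Paouris \cite{CDP}. Inequalities of this type for stationary Gaussian processes originate with Klein, Landau and Shucker \cite{KLS}.

Section~\ref{sec:sys} introduces the systems and their steady states, and Section~\ref{sec:det} studies (\ref{det}). Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds in (\ref{main}). Section~\ref{sec:lin} deals with linear dynamics, Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:conc} lists what remains open.

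\section{Uncertain Systems and Their Steady States}
\label{sec:sys}

The $\mR^n$-valued state $X$ obeys the SDE
\begin{equation}
\label{dX}
 \rd X_t=(f(X_t)+Bu_t)\rd t+B\rd V_t,
\end{equation}
where $V$ is a standard Wiener process in $\mR^m$ and the noise drift $u$ is progressively measurable. The nominal system corresponds to $u=0$. The perturbed system corresponds to $u_t=h(X_t)$, where $h:\mR^n\to\mR^m$ is a Borel map. We put $D:=BB^\rT$ and assume the following throughout.

\begin{itemize}
\item[(A1)] $f(x)=Ax+B\phi(x)$, where $(A,B)$ is controllable and $\phi:\mR^n\to\mR^m$ is Lipschitz with a constant $\ell$.
\item[(A2)] $\phi(x)=\phi_\infty(x)+o(|x|)$ as $x\to\infty$, where $\phi_\infty$ is positively homogeneous of degree one. The equation $\dot y=f_\infty(y):=Ay+B\phi_\infty(y)$ is exponentially stable.
\item[(A3)] The nominal system has an invariant PDF $p_*=\re^{-H}$ with a continuous $H$, and $H(x)=H_\infty(x)+o(|x|^2)$ as $x\to\infty$. Here, $H_\infty$ is locally Lipschitz, positively homogeneous of degree two, and positive away from the origin.
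\end{itemize}

Condition (A1) holds for every Lipschitz $f$ if $D\succ0$. It also holds for underdamped Langevin dynamics with a Lipschitz force. Every linear system with a Hurwitz $A$ and a controllable pair $(A,B)$ satisfies (A1)--(A3).

The map $\phi_\infty$ inherits the Lipschitz constant $\ell$. Replacing $A$ and $\phi(x)$ with $A+BN$ and $\phi(x)-Nx$ changes neither $f$ nor $f_\infty$. By pole placement, we may therefore assume that $A$ is Hurwitz, with any prescribed decay rate. The Gaussian process
\[
 \xi_t:=\int_0^t\re^{(t-\tau)A}B\rd V_\tau
\]
then satisfies
\begin{equation}
\label{xi}
 \sup_{j\ge0}\bE\max_{j\le t\le j+1}|\xi_t|^2<+\infty.
\end{equation}

\begin{defn}
A probability measure $p$ on $\mR^n$ is a \emph{steady state} for $h$ if $\bE|h|^2<+\infty$ and
\begin{equation}
\label{FPKE}
 \bE\Big((f+Bh)^\rT\nabla\varphi+\frac12\Tr(D\varphi'')\Big)=0,
 \qquad\varphi\in C_c^\infty(\mR^n),
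\end{equation}
where functions of the state are averaged over $p$.
\end{defn}

Thus, $p$ is a weak solution of the stationary Fokker-Planck-Kolmogorov equation. Finiteness of $\bE|h|^2$ is also assumed in \cite{V}. We use the same letter for a measure and its PDF. The object of our study is the worst-case entropy
\begin{equation}
\label{cW}
 \cW_\theta(s):=\sup\{\bD(p\|p_*):\ p\text{ is a steady state for some }h\text{ with }\Psi(\theta)\le s\}.
\end{equation}

Three known facts will be used. The first is the superposition principle \cite[Theorem~1.1]{BRS}. A weakly continuous probability solution of a Fokker-Planck-Kolmogorov equation on $[0,T]$, with drift $b$ and diffusion matrix $a$, is the family of marginals of a solution of the martingale problem, provided it integrates $(\|a\|+|b^\rT x|)/(1+|x|)^2$ and locally integrates the coefficients. A steady state satisfies these conditions. Hence, for every $T$, the SDE (\ref{dX}) with $u_t=h(X_t)$ has a weak solution on $[0,T]$ such that $X_t$ has the law $p$ for all $t$. We call it a \emph{steady solution}.

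The second fact is a consequence of Girsanov's theorem. Let $\zeta$ be a random vector known at time zero, $u$ a progressively measurable process, and $W_t:=V_t+\int_0^tu_\tau\rd\tau$. With $Q_T^*$ the Wiener measure on $[0,T]$,
\begin{equation}
\label{Gir}
 \bD\big(\mathrm{Law}(\zeta,W_{[0,T]})\,\|\,\mathrm{Law}(\zeta)\otimes Q_T^*\big)\le\frac12\bE\int_0^T|u_t|^2\rd t;
\end{equation}
see \cite[Proposition~1]{Le}, applied conditionally on $\zeta$.

The third fact is the variational formula \cite[Section~1.4]{DE}. For probability measures $p,q$ and a Borel function $\varphi$ bounded from below,
\begin{equation}
\label{DV}
 \int\varphi\,\rd p\le\bD(p\|q)+\ln\int\re^\varphi\rd q,
\end{equation}
and $\bD(p\|q)$ is the least constant for which this holds for all bounded $\varphi$.

\section{Deterministic Comparison System}
\label{sec:det}

An absolutely continuous solution $y$ of (\ref{det}), with a measurable control $u$, will be called a $(\theta,s)$-\emph{trajectory}. The constraint on the control reads
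\[
 |u|\le\rho_{\theta,s}(y):=\sqrt{(H_\infty(y)+s)/\theta}.
\]
By (A3), the function $\sqrt{H_\infty(y)}$ is globally Lipschitz and comparable with $|y|$. Hence, $\rho_{\theta,s}$ is Lipschitz, with a constant independent of $s\ge0$. Multiplication by $a>0$ takes $(\theta,s)$-trajectories to $(\theta,a^2s)$-trajectories.

\begin{defn}
The \emph{threshold} $\theta_c$ is the infimum of those $\theta>0$ for which there are $C,c>0$ such that $|y_t|\le C\re^{-ct}|y_0|$ for all $(\theta,0)$-trajectories. For $\theta>\theta_c$, the \emph{slope} is
\begin{equation}
\label{kappa}
 \kappa(\theta):=\sup_{R>0}\,\limsup_{T\to+\infty}\,\sup\Big\{\frac1T\int_0^TH_\infty(y_t)\rd t:\ y\text{ is a }(\theta,1)\text{-trajectory},\ |y_0|\le R\Big\}.
\end{equation}
\end{defn}

The exponential estimate holds for every $\theta>\theta_c$, because the set of trajectories shrinks as $\theta$ grows. Also, $0<\theta_c<+\infty$. Indeed, choose a time at which the flow of $f_\infty$ reduces all norms by a factor of at least four. By Gronwall's inequality, all $(\theta,0)$-trajectories at least halve their norm at that time if $\theta$ is large. If $\theta$ is small, the control $u=Ny-\phi_\infty(y)$, with $A+BN$ unstable, is admissible.

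Unless stated otherwise, constants depend only on the nominal system, on $\theta$ and on their subscripts. They may change from line to line.

\begin{lem}
\label{lem:det}
Let $\theta>\theta_c$ and $s\ge0$. Suppose $\dot y=f_\infty(y)+Bu+w$, where $|u|\le\rho_{\theta,s}(y)$ and $w$ is locally integrable. Then there is a $(\theta,s)$-trajectory $\bar y$ with $\bar y_0=y_0$ and
\begin{equation}
\label{Fil}
 |y_t-\bar y_t|\le\re^{Ct}\int_0^t|w_\tau|\rd\tau.
\end{equation}
Moreover,
\begin{equation}
\label{ISS}
 |y_t|\le C\Big(\re^{-ct}|y_0|+\sqrt s+\int_0^t\re^{-c(t-\tau)}|w_\tau|\rd\tau\Big).
\end{equation}
The slope $\kappa(\theta)$ is finite, and for all $\eps,s,T>0$, every $(\theta,s)$-trajectory $\bar y$ satisfies
\begin{equation}
\label{aver}
 \int_0^TH_\infty(\bar y_t)\rd t\le(\kappa(\theta)+\eps)sT+C_\eps(s+|\bar y_0|^2).
\end{equation}
\end{lem}

\begin{proof}
Write $u_t=\rho_{\theta,s}(y_t)v_t$ with $|v_t|\le1$, and let $\bar y$ solve $\dot{\bar y}=f_\infty(\bar y)+\rho_{\theta,s}(\bar y)Bv_t$. The right-hand side is Lipschitz in $\bar y$, uniformly in $s$ and $t$, so Gronwall's inequality gives (\ref{Fil}).

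Choose $T_0$ so that every $(\theta,0)$-trajectory at least halves its norm at time $T_0$. For $s=0$, (\ref{Fil}) yields
\[
 |y_{t+T_0}|\le\frac12|y_t|+C\int_t^{t+T_0}|w_\tau|\rd\tau.
\]
Iterating this, and using (\ref{Fil}) on the last incomplete interval, we obtain (\ref{ISS}) for $s=0$. Since $\rho_{\theta,s}\le\rho_{\theta,0}+\sqrt{s/\theta}$, the general case follows by moving a part of $Bu$ into $w$.

Now let $\bar y$ be a $(\theta,1)$-trajectory. By (\ref{ISS}), $|\bar y_t|\le C(\re^{-ct}|\bar y_0|+1)$, so $\kappa(\theta)$ is finite. Put $t_0:=c^{-1}\ln(1+|\bar y_0|)$. The integral of $H_\infty(\bar y_t)$ over $[0,t_0]$ is at most a constant multiple of $1+|\bar y_0|^2$. After $t_0$, the trajectory stays in a ball of a fixed radius. By (\ref{kappa}) for this radius, the integral over $[t_0,t_0+T]$ is at most $(\kappa(\theta)+\eps)T+C_\eps$. This proves (\ref{aver}) for $s=1$, and scaling gives the rest.
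\end{proof}

The next lemma transfers (\ref{ISS}) to the SDE. We write $\|\cdot\|_2$ for the root mean square.

\begin{lem}
\label{lem:mom}
There are $C,c_0>0$, depending only on the nominal system, such that every solution of (\ref{dX}) satisfies
\begin{equation}
\label{mom}
 |X_t|\le C\re^{-c_0t}|X_0|+Z_t,
 \qquad
 \|Z_t\|_2\le C+C\int_0^t\re^{-c_0(t-\tau)}\|u_\tau\|_2\rd\tau,
\end{equation}
for some $Z_t\ge0$. Every steady state satisfies $\bE|x|^2\le C(1+\bE|h|^2)$.
\end{lem}

\begin{proof}
The process $y:=X-\xi$ has absolutely continuous paths, and
\begin{equation}
\label{y}
 \dot y=f_\infty(y)+B(u+\phi(X)-\phi_\infty(y)).
\end{equation}
Fix $\theta_0>\theta_c$. By (A1)--(A3), $|\phi(X)-\phi_\infty(y)|\le\rho_{\theta_0,0}(y)+C+\ell|\xi|$. Thus, (\ref{ISS}) applies with $\theta_0$, $s=0$ and $|w|\le C(1+|\xi|+|u|)$. Together with (\ref{xi}), this gives (\ref{mom}). For a steady solution and any $M>0$, it follows that
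\[
 \|\min(|x|,M)\|_2\le\|\min(C\re^{-c_0t}|x|,M)\|_2+C(1+\|h\|_2).
\]
It remains to let $t\to+\infty$ and then $M\to+\infty$.
\end{proof}

We now compare $\theta_c$ and $\kappa$ with the constants in (\ref{old}).

\begin{lem}
\label{lem:comp}
Suppose, in addition, that $D\succcurlyeq\lambda I_n$, $H\in C^2$ and $H''\succcurlyeq\mu I_n$, with $\lambda,\mu>0$. Then $\theta_c\le2K$, and $\kappa(\theta)\le2K/(\theta-2K)$ for $\theta>2K$.
\end{lem}

\begin{proof}
Put $f_a(x):=f(ax)/a$ and $H_a(x):=H(ax)/a^2$. The stationary equation for $p_*$ gives, almost everywhere,
\[
 f_a^\rT\nabla H_a+\frac12|B^\rT\nabla H_a|^2=\frac1{a^2}\Big(\div f_a+\frac12\Tr(DH_a'')\Big).
\]
As $a\to+\infty$, the functions $f_a,H_a$ converge locally uniformly, so the right-hand side tends to zero as a distribution. By convexity, $\nabla H_a\to\nabla H_\infty$ almost everywhere and locally boundedly. Therefore, $f_\infty^\rT\nabla H_\infty=-\frac12|B^\rT\nabla H_\infty|^2$ almost everywhere. The function $H_\infty$ is $\mu$-strongly convex with minimum zero, whence $|B^\rT\nabla H_\infty|^2\ge2H_\infty/K$. Thus, for almost all states and all $u$,
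\[
 (f_\infty+Bu)^\rT\nabla H_\infty\le|u|^2-\frac14|B^\rT\nabla H_\infty|^2\le|u|^2-\frac{H_\infty}{2K}.
\]
The inequality between the outer terms is affine in $H_\infty$. It therefore holds everywhere for mollifications of $H_\infty$, up to an error which tends to zero locally uniformly. Integrating along a $(\theta,s)$-trajectory and passing to the limit, we get
\[
 \frac{\rd}{\rd t}H_\infty(y_t)\le\frac s\theta-\Big(\frac1{2K}-\frac1\theta\Big)H_\infty(y_t).
\]
The two assertions follow by taking $s=0$ and $s=1$.
\end{proof}

\section{Entropy Bound Above the Threshold}
\label{sec:up}

If $\Psi(\theta)\le s$, then the Lebesgue integral of $\re^{\theta|h|^2-H-s}$ is at most one. Hence, $\theta|h|^2$ can exceed $H+s$ substantially only on a set of small volume. The following lemma shows that concentrating a steady state on such a set takes a large amount of energy. For $\delta>0$, let
\[
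 M_\delta:=\det\Big(2\pi\int_0^\delta\re^{tA}D\re^{tA^\rT}\rd t\Big)^{-1/2},
\]
which is finite by controllability.

\begin{lem}
\label{lem:exc}
Every steady state has a PDF $p$, and for every $\delta>0$,
\begin{equation}
\label{lnp}
 \bE\ln p\le\frac\delta2\bE|\phi+h|^2+\ln M_\delta.
\end{equation}
In particular, $\bD(p\|p_*)=\bE H+\bE\ln p$ is finite. If $\Psi(\theta)\le s$, then also
\begin{equation}
\label{exc}
 \bE(\theta|h|^2-H-s)_+\le\frac\delta2\bE|\phi+h|^2+\ln(1+M_\delta).
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:mom}, $\bE|x|^2$ and $\bE|\phi+h|^2$ are finite. A steady solution satisfies
\[
 X_\delta=\re^{\delta A}X_0+\int_0^\delta\re^{(\delta-t)A}B\rd W_t,
 \qquad
 W_t:=V_t+\int_0^t(\phi+h)(X_\tau)\rd\tau.
\]
Integration by parts shows that this is a continuous linear function of $(X_0,W)$. Let $q$ be the image of $p\otimes Q_\delta^*$ under this function. It is a mixture of Gaussian distributions, and its PDF does not exceed $M_\delta$. By (\ref{Gir}) and the data processing inequality,
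\[
 \bD(p\|q)\le\frac\delta2\bE|\phi+h|^2.
\]
This implies that $p$ has a PDF and that (\ref{lnp}) holds. The lower bound $\bE\ln p>-\infty$ follows from $\bE|x|^2<+\infty$. Finally, apply (\ref{DV}) to $\varphi:=\ln(1+\re^{\theta|h|^2-H-s})$. We have $\varphi\ge(\theta|h|^2-H-s)_+$ and $\int\re^\varphi\rd q\le1+M_\delta\re^{\Psi(\theta)-s}\le1+M_\delta$, which proves (\ref{exc}).
\end{proof}

\begin{thm}
\label{th:up}
Suppose (A1)--(A3) hold and $\theta>\theta_c$. For every $\eps>0$, there is a constant $C_\eps$, depending only on the nominal system, $\theta$ and $\eps$, such that
\begin{equation}
\label{up}
 \bD(p\|p_*)\le(\kappa(\theta)+\eps)\Psi(\theta)+C_\eps
\end{equation}
for every Borel noise drift $h$ and every steady state $p$ for $h$.
\end{thm}

\begin{proof}
We may assume that $s:=\Psi(\theta)+1$ is finite. By Lemma~\ref{lem:mom}, so is
\[
 \Lambda:=s+\bE|x|^2+\bE|h|^2.
\]
Call a quantity \emph{negligible} if, for every $\eta>0$, it is at most $\eta\Lambda+C_\eta$, with $C_\eta$ independent of $h$ and $p$. By (A2) and (A3), $\bE|\phi-\phi_\infty|^2$ and $\bE|H-H_\infty|$ are negligible. The left-hand sides of (\ref{lnp}) and (\ref{exc}) are negligible too, because $\bE|\phi+h|^2\le C\Lambda$ and $\delta$ is arbitrary. The excess $d:=(|h|-\rho_{\theta,s})_+$ satisfies
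\[
 \theta d^2\le(\theta|h|^2-H_\infty-s)_+\le(\theta|h|^2-H-s)_++|H-H_\infty|,
\]
so $\bE d^2$ is negligible.

Take a steady solution, and let $y:=X-\xi$. Project the control $h(X)+\phi(X)-\phi_\infty(y)$ in (\ref{y}) onto the ball of radius $\rho_{\theta,s}(y)$ about the origin. Since $\phi_\infty$ and $\rho_{\theta,s}$ are Lipschitz, the paths of $y$ then satisfy the hypothesis of Lemma~\ref{lem:det} with
\[
 |w_t|\le C\big(d(X_t)+|\phi(X_t)-\phi_\infty(X_t)|+|\xi_t|\big).
\]
Hence, $\sup_t\bE|w_t|^2$ is negligible.

Take the root mean square in (\ref{ISS}) at a time for which $C\re^{-ct}\le\frac12$. Both $X_t$ and $y_0=X_0$ have the law $p$, so
$\bE|x|^2\le C(s+\sup_t\bE|w_t|^2)$.
Also, $\bE|h|^2\le2\bE\rho_{\theta,s}^2+2\bE d^2\le C(s+\bE|x|^2)+2\bE d^2$. Thus, $\Lambda$ is at most $Cs$ plus a negligible quantity, and therefore
\begin{equation}
\label{Lam}
 \Lambda\le Cs.
\end{equation}

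Now fix $T$, and let $\bar y$ be the random $(\theta,s)$-trajectory constructed in Lemma~\ref{lem:det}. By (\ref{xi}) and (\ref{Fil}), $\sup_{t\le T}\bE|X_t-\bar y_t|^2$ is negligible, with constants depending on $T$. Since $\sqrt{H_\infty}$ is Lipschitz,
\[
 |H_\infty(x)-H_\infty(z)|\le\eta|x|^2+C_\eta|x-z|^2
\]
for every $\eta>0$. Thus, $\sup_{t\le T}\bE|H_\infty(X_t)-H_\infty(\bar y_t)|$ is negligible. It follows that $\bD(p\|p_*)=\bE H+\bE\ln p$ is at most a negligible quantity plus
\[
 \frac1T\bE\int_0^TH_\infty(\bar y_t)\rd t\le(\kappa(\theta)+\eps)s+\frac{C_\eps}T\Lambda,
\]
where (\ref{aver}) is used. By (\ref{Lam}), we can choose $T$, independently of $h$ and $p$, so that the last term is at most $\eps s$. We then choose $\eta$ so that the negligible quantity is at most $\eps s+C_\eps$. This proves (\ref{up}) with $3\eps$ in place of $\eps$.
\end{proof}

\section{Achievability of the Threshold and Slope}
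\label{sec:low}

To bound $\cW_\theta$ from below, we make the system follow a deterministic trajectory repeatedly. The next lemma converts such a time-dependent feedback into a smooth time-invariant noise drift.

\begin{lem}
\label{lem:real}
There is a constant $C_0$, depending only on the nominal system, with the following property. Let $\rho\ge0$ be a compactly supported Lipschitz function. Let $k:[0,T]\times\mR^n\to\mR^m$ be a Borel map, Lipschitz in $x$ uniformly in $t$, with $|k(t,x)|\le\rho(x)$. Let $\chi$ be a bounded continuous function with $0\le\chi\le H_\infty$. Suppose the solution of (\ref{dX}) with $u_t=k(t,X_t)$ satisfies
\[
 \int_0^T\bE\chi(X_t)\rd t\ge J\qquad\text{whenever }\bE|X_0|^2\le C_0.
\]
Then there are $h\in C_c^\infty(\mR^n,\mR^m)$ with $|h|\le\rho$ and a steady state for $h$ such that
\begin{equation}
\label{real}
 \bE H_\infty\ge\frac J{T+S}-1,\qquad S:=\frac1{c_0}\ln(1+\max\rho).
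\end{equation}
\end{lem}

\begin{proof}
Start from $X_0=0$, apply $k$ for time $T$ and the zero drift for time $S$, and repeat. By (\ref{mom}), $\|X_t\|_2$ is bounded over $t\ge0$. At the beginning of each period it is at most $C(1+\re^{-c_0S}\max\rho)\le2C$, and we put $C_0:=4C^2$.

The laws of $(X_t,u_t)$, averaged in time over the first $j$ periods, form a tight sequence. Let $\pi$ be a limit point. It is supported by the closed set $\{|u|\le\rho(x)\}$, and $\int\chi\,\rd\pi\ge J/(T+S)$. By Ito's formula,
\[
 \int\Big((f(x)+Bu)^\rT\nabla\varphi(x)+\frac12\Tr(D\varphi''(x))\Big)\pi(\rd x,\rd u)=0,\qquad\varphi\in C_c^\infty(\mR^n).
\]
Hence, the $x$-marginal $p_0$ of $\pi$ is a steady state for the conditional mean $h_0(x):=\int u\,\pi(\rd u|x)$. We can choose a version with $|h_0|\le\rho$ everywhere.

This is the only steady state for $h_0$. Indeed, $\phi+h_0$ has linear growth. By Girsanov's theorem \cite[Sections~3.5 and~5.3]{KS}, the perturbed SDE is weakly well posed, and its transition probabilities are equivalent to nondegenerate Gaussian measures. It therefore has at most one invariant probability measure, and each steady state is invariant by the superposition principle.

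Choose $h_j\in C_c^\infty$ with $|h_j|\le\rho$ and $h_j\to h_0$ almost everywhere. (Restrict $h_0$ to a compact subset of $\{\rho>0\}$, multiply by a number slightly less than one, and mollify.) The averaging argument above, applied to $u_t=h_j(X_t)$, gives a steady state $p_j$ for $h_j$. By Lemma~\ref{lem:mom} and (\ref{lnp}), the integrals $\int|x|^2p_j\rd x$ and $\int p_j\ln p_j\rd x$ are bounded above. Hence, a subsequence of $p_j$ converges weakly in $L^1(\mR^n)$. Uniform integrability and Egorov's theorem allow us to pass to the limit in (\ref{FPKE}), so the limit is $p_0$. Thus, $\int\chi p_j\rd x\to\int\chi p_0\rd x$ along the subsequence, and (\ref{real}) holds for some $h_j$.
\end{proof}

The feedback will be constructed as follows. Let $y,u,w$ be deterministic functions on $[0,T]$ with $\dot y=f_\infty(y)+Bu+w$. Define $k(t,x)$ as the projection of $u_t+\phi_\infty(y_t)-\phi(x)$ onto the ball of radius $\rho(x)$ about the origin. This \emph{tracking feedback} is Lipschitz in $x$, uniformly in $t$. Put
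\begin{equation}
\label{Delta}
 \Delta_t:=\re^{tA}(X_0-y_0)+\xi_t-\int_0^t\re^{(t-\tau)A}w_\tau\rd\tau.
\end{equation}
The process $\widehat X:=y+\Delta$ satisfies $\rd\widehat X=(A\widehat X+B(u+\phi_\infty(y)))\rd t+B\rd V$ and $\widehat X_0=X_0$. On the event
\begin{equation}
\label{track}
 |u_t|+|\phi(y_t)-\phi_\infty(y_t)|+\ell|\Delta_t|\le\rho(y_t+\Delta_t)\quad\text{for almost all }t\le T,
\end{equation}
the projection is inactive along $\widehat X$. The noise is additive and the closed-loop drift is Lipschitz, so the solution is unique for each path of $V$. Consequently, $X=y+\Delta$ on $[0,T]$ on the event (\ref{track}).

\begin{thm}
\label{th:low}
Suppose (A1)--(A3) hold. Then the worst-case entropy (\ref{cW}) has the following properties.
\begin{itemize}
\item[(a)] If $\theta>\theta_c$, then $\cW_\theta(s)$ is finite for all $s\ge0$, and $\lim_{s\to+\infty}\cW_\theta(s)/s=\kappa(\theta)$.
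\item[(b)] If $0<\theta<\theta_c$, then $\cW_\theta(s)=+\infty$ for all $s>0$.
\end{itemize}
Both assertions remain true if the supremum in (\ref{cW}) is restricted to $h\in C_c^\infty$.
\end{thm}

\begin{proof}
The relative entropy of $p$ with respect to a Gaussian measure is nonnegative, so $\bE\ln p\ge-\eta\bE|x|^2-C_\eta$ for every $\eta>0$. By (A3), every steady state therefore satisfies
\begin{equation}
\label{Dlow}
 \bD(p\|p_*)\ge(1-\eta)\bE H_\infty-C_\eta,\qquad\eta>0.
\end{equation}
It suffices to bound $\bE H_\infty$ from below.

(a) The upper bound is Theorem~\ref{th:up}. Fix $\eps\in(0,\frac12)$. There is $R>0$ such that, for every $T$, some $(\theta,1)$-trajectory $\bar y$ on $[0,T]$, with a control $\bar u$, satisfies
\[
 \max_{t\le T}|\bar y_t|\le R,\qquad\frac1T\int_0^TH_\infty(\bar y_t)\rd t\ge\kappa(\theta)-\eps.
\]
Indeed, (\ref{kappa}) and (\ref{ISS}) provide arbitrarily long trajectories in a fixed ball with average at least $\kappa(\theta)-\eps/2$. Cut a sufficiently long one into pieces of length $T$ and take the best piece.

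For large $s$, put
\[
 T:=\sqrt s,\qquad\alpha_t:=\sqrt{(1-2\eps)s}\,\min(1,t/\sqrt T),\qquad y:=\alpha\bar y,\qquad u:=\alpha\bar u.
\]
By homogeneity, $\dot y=f_\infty(y)+Bu+w$ with $w=\dot\alpha\bar y$. Here, $y_0=0$ and $|w|\le Rs^{1/4}$. Let $\rho$ be a Lipschitz function with $0\le\rho\le\rho_{\theta,(1-\eps)s}$, which equals $\rho_{\theta,(1-\eps)s}$ for $|x|\le2R\sqrt s$ and vanishes for $|x|\ge3R\sqrt s$. If $|h|\le\rho$, then, by (A3),
\[
 \re^{\Psi(\theta)}\le1+\int_{|x|\le3R\sqrt s}\re^{(1-\eps)s+H_\infty-H}\rd x\le1+\re^{(1-\eps)s+o(s)}\le\re^s
\]
for large $s$. Furthermore, since $|y_t|\le R\sqrt s$,
\[
 |u_t|\le\rho_{\theta,(1-2\eps)s}(y_t)\le\rho(y_t)-c_1\sqrt s,
\]
with $c_1>0$ independent of $s$. By (A2), $\max_{t\le T}|\phi(y_t)-\phi_\infty(y_t)|=o(\sqrt s)$. By (\ref{xi}) and (\ref{Delta}), $\bE\max_{t\le T}|\Delta_t|^2=O(\sqrt s)$, uniformly over the initial laws with $\bE|X_0|^2\le C_0$. Thus, with probability $1-o(1)$, we have $\max_{t\le T}|\Delta_t|\le s^{1/3}$, and then (\ref{track}) holds.

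Let $\chi$ be $H_\infty$ truncated at its maximum over the ball of radius $2R\sqrt s$. On the event just described, $\chi(X_t)=\alpha_t^2H_\infty(\bar y_t)+o(s)$ uniformly in $t$. Also, $\alpha_t^2=(1-2\eps)s$ for $t\ge\sqrt T$. Lemma~\ref{lem:real} therefore applies to the tracking feedback with
\[
 J=\big((1-2\eps)(\kappa(\theta)-\eps)-o(1)\big)sT,\qquad S=O(\ln s)=o(T).
\]
Combining (\ref{real}) with (\ref{Dlow}), and letting $\eta,\eps\to0$, we obtain $\liminf_{s\to+\infty}\cW_\theta(s)/s\ge\kappa(\theta)$.

(b) Fix $s>0$ and $\theta<\theta_1<\theta_2<\theta_c$. There is $\beta>0$ such that $|\dot{\bar y}|\le\beta|\bar y|$ for all $(\theta_2,0)$-trajectories. It does not depend on the splitting of $f$ in (A1), so we may choose $A$ with $\|\re^{tA}\|\le C_1\re^{-(\beta+1)t}$.

For every $T$, there is a $(\theta_2,0)$-trajectory $\bar y$, with a control $\bar u$, such that $|\bar y_0|=1$ and $|\bar y_t|\ge\frac12$ on $[0,T]$. Otherwise, by homogeneity, every trajectory would halve its norm at some moment within time $T$. Together with $|\dot{\bar y}|\le\beta|\bar y|$, this would give exponential stability, contrary to $\theta_2<\theta_c$.

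Put $y_t:=R\re^{\sigma t}\bar y_t$ and $u_t:=R\re^{\sigma t}\bar u_t$, where $\sigma,R>0$ will be chosen independently of $T$. Then $\dot y=f_\infty(y)+Bu+w$ with $w=\sigma y$, and
\begin{equation}
\label{grow}
 \frac R2\re^{\sigma t}\le|y_t|\le R\re^{(\sigma+\beta)t},
 \qquad
 \Big|\int_0^t\re^{(t-\tau)A}w_\tau\rd\tau\Big|\le C_1\sigma|y_t|.
\end{equation}
The last inequality uses $|y_\tau|\le\re^{\beta(t-\tau)}|y_t|$ for $\tau\le t$. Let $R_T:=2R\re^{(\sigma+\beta)T}$. Take a Lipschitz function $\rho$ with $0\le\rho\le\rho_{\theta_1,0}$, which equals $\rho_{\theta_1,0}$ for $R/4\le|x|\le R_T$ and is supported in $\{R/8\le|x|\le2R_T\}$. If $|h|\le\rho$, then
\begin{equation}
\label{small}
 \re^{\Psi(\theta)}\le1+\int_{|x|\ge R/8}\re^{(\theta/\theta_1)H_\infty-H}\rd x\le\re^s
\end{equation}
for all large $R$, regardless of $T$.

We have $|u_t|\le\rho_{\theta_2,0}(y_t)\le\rho_{\theta_1,0}(y_t)-c_1|y_t|$ with some $c_1>0$. By (A2) and the Lipschitz property of $\rho_{\theta_1,0}$, there is $c_2\in(0,\frac12)$, independent of $\sigma$, $R$ and $T$, with the following property for all large $R$: the event (\ref{track}) occurs whenever $|\Delta_t|\le c_2|y_t|$ on $[0,T]$. Fix $\sigma:=c_2/(2C_1)$. By (\ref{Delta}) and (\ref{grow}), it is then sufficient that
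\begin{equation}
\label{event}
 |X_0-y_0|<1,\qquad C_1+\sup_{t\ge0}\re^{-\sigma t}|\xi_t|\le\frac{c_2R}4.
\end{equation}
The supremum is almost surely finite by (\ref{xi}). Fix $R$ so large that the preceding requirements are met and the second event in (\ref{event}) has probability at least $\frac12$. This event is independent of $X_0$.

To secure the first event in (\ref{event}), precede the tracking by one unit of time with zero noise drift. Consider the nominal probability of passing in unit time from $x$ into the open unit ball centred at $y_0$. It is positive, by the equivalence with Gaussian transition probabilities. It is lower semicontinuous in $(x,y_0)$, by continuous dependence on the initial state. Hence, it is bounded away from zero for $|x|^2\le2C_0$ and $|y_0|=R$. By Chebyshev's inequality and the Markov property, both events in (\ref{event}) now occur with probability at least $c_3>0$. Here, $c_3$ is independent of $T$ and of the initial law with second moment at most $C_0$.

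On these events, $\frac R4\re^{\sigma t}\le|X_t|\le R_T$, with $t$ counted from the start of the tracking. Let $\chi$ be $H_\infty$ truncated at its maximum over the ball of radius $R_T$. For $T\ge1$, Lemma~\ref{lem:real} applies on an interval of length $T+1$, with $J=c_4\re^{2\sigma T}$ and $S=O(T)$, where $c_4>0$ is independent of $T$. The resulting steady states have $\bE H_\infty\to+\infty$ as $T\to+\infty$. In view of (\ref{Dlow}) and (\ref{small}), this proves (b).
\end{proof}

\section{Exact Gain for Linear-Gaussian Dynamics}
\label{sec:lin}

Now let $f(x)=Ax$, where $A$ is Hurwitz and $(A,B)$ is controllable. Then $p_*$ is the zero-mean Gaussian PDF whose covariance matrix $P_*\succ0$ solves $AP_*+P_*A^\rT+D=0$, and $H_\infty(x)=\frac12|P_*^{-1/2}x|^2$. The noise drift $h$ may still be nonlinear. Put
\begin{equation}
\label{K*}
 F(z):=(zI_n-A)^{-1}B,
 \qquad
 K_*:=\frac14\|P_*^{-1/2}F\|_\infty^2=\frac14\max_{\omega\in\mR}\|P_*^{-1/2}F(i\omega)\|^2.
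\end{equation}

We need the following case of \cite[Theorem~1(i)]{CDP}. Let $Y_1,\dots,Y_L$ be jointly Gaussian standard normal vectors whose joint covariance matrix is at most $\beta I$. Then $\bE\prod_j\psi_j(Y_j)\le\prod_j(\bE\psi_j(Y_j)^\beta)^{1/\beta}$ for all measurable $\psi_j\ge0$. Take $\psi_j=\re^{\varphi_j/\beta}$, use (\ref{DV}), and maximise over bounded $\varphi_j$. With $Q^*$ the joint law of the $Y_j$, this gives
\begin{equation}
\label{BL}
 \sum_{j=1}^L\bD(Q_j\|Q_j^*)\le\beta\,\bD(Q\|Q^*)
\end{equation}
for every probability measure $Q$, where the subscript $j$ indicates marginals.

\begin{thm}
\label{th:lin}
Suppose $f(x)=Ax$, the matrix $A$ is Hurwitz, and $(A,B)$ is controllable.
\begin{itemize}
\item[(a)] For every $\gamma\ge0$, the supremum over all noise drifts and their steady states satisfies
\begin{equation}
\label{gain}
 \sup\{\bD(p\|p_*):\ \bE|h|^2\le2\gamma\}=4K_*\gamma.
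\end{equation}
\item[(b)] Every steady state satisfies
\begin{equation}
\label{new}
 \bD(p\|p_*)\le\inf_{\theta>2K_*}\frac{2K_*}{\theta-2K_*}\Psi(\theta).
\end{equation}
\item[(c)] We have $\theta_c\le2K_*$. If $D\succ0$, then also $K_*\le K$.
\item[(d)] Suppose the maximum in (\ref{K*}) is attained at $\omega=0$, or the system consists of two independent copies of the same linear system. Then $\theta_c=2K_*$ and $\kappa(\theta)=2K_*/(\theta-2K_*)$. Thus, neither the threshold nor the coefficient in (\ref{new}) can be reduced.
\end{itemize}
\end{thm}

\begin{proof}
(a) Put $\Sigma(\omega):=P_*^{-1/2}F(i\omega)F(i\omega)^*P_*^{-1/2}$. Then $\|\Sigma(\omega)\|\le\min(4K_*,C\omega^{-2})$. Under the stationary nominal dynamics, the sequence $Y_j:=P_*^{-1/2}X_{j\delta}$ has the covariances
\[
 \bE_*(Y_jY_0^\rT)=\frac1{2\pi}\int_{-\pi}^\pi\re^{ij\omega}\,\frac1\delta\sum_{l\in\mathbb Z}\Sigma\Big(\frac{\omega+2\pi l}\delta\Big)\rd\omega.
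\]
By Parseval's identity, the joint covariance matrix of $Y_1,\dots,Y_L$ is at most $\beta_\delta I$, where $\beta_\delta:=4K_*/\delta+C\delta$. Apply (\ref{BL}) to the law of the same samples of a steady solution. By the chain rule, data processing and (\ref{Gir}),
\[
 L\,\bD(p\|p_*)\le\beta_\delta\Big(\bD(p\|p_*)+\frac{L\delta}2\bE|h|^2\Big).
\]
The entropy is finite by Lemma~\ref{lem:exc}. Divide by $L$, let $L\to+\infty$, and then let $\delta\to0$. This gives
\begin{equation}
\label{gain1}
 \bD(p\|p_*)\le2K_*\bE|h|^2.
\end{equation}

For the converse, choose $\omega\in\mR$ and a unit vector $v\in\mC^m$ with $|P_*^{-1/2}F(i\omega)v|^2=4K_*$. Let $a^2>2\gamma$. Take three independent objects: a phase $\vartheta$ uniform on $[0,2\pi]$, a variable $\zeta\in\{0,1\}$ with mean $r:=2\gamma/a^2$, and a stationary nominal process $X^*$. Put
\[
 (y_t,u_t):=\sqrt2\,a\zeta\,\mathrm{Re}\big(\re^{i(\omega t+\vartheta)}(F(i\omega)v,v)\big),\qquad X_t:=y_t+X_t^*.
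\]
The pair $(X,u)$ is stationary and satisfies (\ref{dX}). By Ito's formula, the law $p$ of $X_0$ is a steady state for $h(x):=\bE(u_0|X_0=x)$, and $\bE|h|^2\le\bE|u_0|^2=2\gamma$. With $\mathbf I$ the mutual information,
\[
 \bD(p\|p_*)=\frac12\bE|P_*^{-1/2}y_0|^2-\mathbf I(y_0;X_0)=4K_*\gamma-\mathbf I(y_0;X_0).
\]
Conditioning on $\zeta$ and using the capacity bound for the Gaussian channel, we get
\[
 \mathbf I(y_0;X_0)\le-r\ln r-(1-r)\ln(1-r)+\frac{rn}2\ln\Big(1+\frac{4K_*a^2}n\Big).
\]
This tends to zero as $a\to+\infty$, which proves (\ref{gain}).

(b) By (\ref{DV}), $\theta\bE|h|^2\le\bD(p\|p_*)+\Psi(\theta)$. Substitute this into (\ref{gain1}) and rearrange.

(c) The first inequality follows from (b) and Theorem~\ref{th:low}(b). For the second, put $\widetilde A:=P_*^{-1/2}AP_*^{1/2}$ and $\widetilde B:=P_*^{-1/2}B$. Then $-(\widetilde A+\widetilde A^\rT)=\widetilde B\widetilde B^\rT\succcurlyeq K^{-1}I_n$. The vector $z:=P_*^{-1/2}F(i\omega)v$ solves $(i\omega I_n-\widetilde A)z=\widetilde Bv$. Multiplying by $z^*$ and taking real parts gives $\frac12|\widetilde B^\rT z|^2\le|\widetilde B^\rT z|$. Hence, $4K_*=|z|^2\le K|\widetilde B^\rT z|^2\le4K$.

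(d) Two copies of a system have the same $K_*$ as one copy, and they can be identified with its complexification. If the maximum is attained at $\omega=0$, then $v$ can be taken real. In either case, $u_t:=a\re^{i\omega t}v$ and $y_t:=F(i\omega)u_t$ solve $\dot y=Ay+Bu$, with $|u_t|^2=a^2$ and $H_\infty(y_t)=2K_*a^2$. This is a nondecaying $(2K_*,0)$-trajectory, so $\theta_c\ge2K_*$. For $a^2=1/(\theta-2K_*)$, it is a $(\theta,1)$-trajectory, so $\kappa(\theta)\ge2K_*/(\theta-2K_*)$. The opposite inequalities follow from (b), (c) and Theorem~\ref{th:low}(a).
\end{proof}

Letting $\gamma\to+\infty$ in (\ref{gain}) shows that any inequality $\bD(p\|p_*)\le2K'\bE|h|^2+C$, valid for all steady states, must have $K'\ge K_*$. Its combination with the variational formula, as in (b), therefore works only for $\theta>2K_*$.

If the nominal system splits into independent parts, each part can be charged its own gain, even though $h$ may couple them.

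\begin{thm}
\label{th:sum}
Suppose $A$ and $B$ are block-diagonal, with Hurwitz controllable blocks $(A_i,B_i)$, $1\le i\le d$. Let $K_{*i}$ be the constant (\ref{K*}) for the $i$th block, and $h_i$ the corresponding part of $h$. Then every steady state satisfies
\begin{equation}
\label{sum}
 \bD(p\|p_*)\le2\sum_{i=1}^dK_{*i}\bE|h_i|^2.
\end{equation}
\end{thm}

\begin{proof}
Order the blocks so that $K_{*1}\ge\dots\ge K_{*d}$. Sample a steady solution at the times $\delta,\dots,L\delta$. Put $\beta_i:=4K_{*i}/\delta+C\delta$ as above, with a common $C$, and $\beta_{d+1}:=0$. Let $E_i$ be the relative entropy of the joint law of all samples of the first $i$ blocks with respect to its nominal counterpart, with $E_0:=0$. By (\ref{Gir}),
\[
 E_i\le\bD(p\|p_*)+\frac{L\delta}2\sum_{j\le i}\bE|h_j|^2.
\]
At each sampling time, the chain rule writes $\bD(p\|p_*)$ as the sum over $i$ of the conditional relative entropies of block $i$, given the current states of the preceding blocks. By convexity, these terms do not decrease if we condition on all samples of the preceding blocks. Applying (\ref{BL}) to the conditional laws, we obtain
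\[
 L\,\bD(p\|p_*)\le\sum_i\beta_i(E_i-E_{i-1})=\sum_i(\beta_i-\beta_{i+1})E_i\le\beta_1\bD(p\|p_*)+\frac{L\delta}2\sum_i\beta_i\bE|h_i|^2.
\]
Divide by $L$, let $L\to+\infty$, and then let $\delta\to0$.
\end{proof}

\section{Oscillator and Langevin Dynamics Examples}
\label{sec:ex}

The first example separates the three thresholds. For $b>0$ and $0\le\nu<1$, consider the oscillator
\[
 A=\begin{bmatrix}-\nu b&1\\-1&-b\end{bmatrix},
 \qquad
 B=\sqrt{2b}\begin{bmatrix}\sqrt\nu&0\\0&1\end{bmatrix},
 \qquad P_*=I_2.
\]
Put $q(\varphi):=\nu\cos^2\varphi+\sin^2\varphi$, and let $\langle\cdot\rangle$ be the mean over $\varphi\in[0,2\pi]$. We claim that
\begin{equation}
\label{three}
 \lim_{b\to0}b\theta_c=\frac{\langle\sqrt q\rangle^2}{\langle q\rangle^2}
 \ <\
 \lim_{b\to0}2bK_*=\frac1{\langle q\rangle}=\frac2{1+\nu}
 \ <\
 2bK=\frac1\nu.
\end{equation}
The first inequality is the strict Cauchy-Schwarz inequality. The value of $K$ follows from $\lambda=2\nu b$ and $\mu=1$.

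To find $K_*$, note that $D=-A-A^\rT$ implies
\[
 F(i\omega)F(i\omega)^*=(i\omega I_2-A)^{-1}+\big((i\omega I_2-A)^{-1}\big)^*.
\]
For small $b$, both eigenvalues of $A$ have real part $-b\langle q\rangle$, and its spectral projections are within $O(b)$ of a pair of complementary orthogonal projections. Hence, $4K_*=2/(b\langle q\rangle)+O(1)$.

To find $\theta_c$, let $\theta=\vartheta/b$ with a fixed $\vartheta>0$, and write $y=r(\cos\varphi,\sin\varphi)^\rT$. A $(\theta,0)$-trajectory has $|u|\le r/\sqrt{2\theta}$, and $|B^\rT y|=r\sqrt{2bq}$. Therefore,
\[
 \dot\varphi=-1+O(b),
 \qquad
 \frac{\rd}{\rd t}\ln r\le b\big(\sqrt{q/\vartheta}-q\big).
\]
Equality holds when $u$ has the largest admissible length and points along $B^\rT y$. The largest increment of $\ln r$ over one revolution is thus $2\pi b(\langle\sqrt q\rangle/\sqrt\vartheta-\langle q\rangle)+O(b^2)$. For small $b$, this is negative if $\vartheta>\langle\sqrt q\rangle^2/\langle q\rangle^2$, and positive under the opposite strict inequality. This proves (\ref{three}).

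For $0<\nu<1$, the oscillator satisfies the ellipticity and concavity conditions of \cite{V}, and the ratio $K/K_*$ becomes arbitrarily large when $b$ and $\nu$ are small. For $\nu=0$, it is the underdamped Langevin equation, to which (\ref{old}) does not apply. In that case,
\[
 \theta_c\sim\frac{16}{\pi^2b},\qquad 2K_*\sim\frac2b,\qquad\text{as }b\to0.
\]
Still with $\nu=0$, replace the restoring force $-x_1$ with $-U'(x_1)$, where $U'$ is Lipschitz and $U'(x_1)=x_1+o(|x_1|)$. The potential $U$ may have many wells. Then $H=U(x_1)+\frac12x_2^2+\mathrm{const}$, and (A1)--(A3) hold with the same $f_\infty$ and $H_\infty$. The threshold and the slope are therefore unchanged.

The second example is the reversible Langevin system of \cite[Section~8]{V}, with $A=-R$, $R=R^\rT\succ0$, and $B=\sqrt{2\tau}I_n$. Here, the maximum in (\ref{K*}) is attained at $\omega=0$, and $\theta_c=2K_*=2K=1/\lambda_{\min}(R)$. Thus, the threshold and the coefficient in (\ref{old}) are already optimal. However, the system splits into scalar blocks in an eigenbasis of $R$, and (\ref{sum}) gives
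\[
 \bD(p\|p_*)\le\bE(h^\rT R^{-1}h),
\]
with equality for every constant $h$. For $h(x)=Nx$, put $t:=\tau\Tr(R^{-1}N^\rT R^{-1}N)$. Combining this bound with (\ref{DV}) and the inequality $\det(I-M)\ge1-\Tr M$ for $0\preccurlyeq M\preccurlyeq I$, we obtain
\[
 \bD(p\|p_*)\le-\frac{\ln(1-2\vartheta t)}{2(\vartheta-1)},\qquad1<\vartheta<\frac1{2t}.
\]
The numerical data in \cite[Section~8]{V} give $t<0.23$, so the choice $\vartheta=1.7$ yields $\bD(p\|p_*)<1.1$. The bound reported there is $2.4894$, and the true value is $0.4544$.

\section{Conclusion}
\label{sec:conc}

Under (A1)--(A3), a deterministic control system determines the threshold above which a nominal quadratic-exponential moment of the noise drift controls the entropy of the perturbed steady state. It also determines the asymptotic slope of the worst-case entropy. For stable controllable linear systems, the exact gain from the noise relative entropy rate to the steady-state entropy is $\|P_*^{-1/2}F\|_\infty^2$. We have not settled the critical case $\theta=\theta_c$, the size of the additive constant in (\ref{up}), or the extension to state-dependent dispersion and to coefficients without homogeneous limits.

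\end{document}
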